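\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}
\newtcolorbox{keybox}{colback=blue!5,colframe=black,boxrule=0.5pt,arc=1pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Mar}{\mathsf M}
\newcommand{\Av}{\mathsf A}
\newcommand{\ii}{\mathrm i}

\title{Uncertainty Principles on the Boolean Hypercube\\ for the Hoeffding Functional Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
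A nonzero function on the $d$-dimensional hypercube with $k$ nonzero Fourier coefficients is supported on at least a fraction $1/k$ of the vertices. We ask what remains of this uncertainty principle in the scaled parity basis of Ferrere et al., which gives the Hoeffding decomposition for dependent inputs. For arbitrary measures of full support, the bound $1/k$ becomes $2^{1-k}$, which is attained for every even $k\le d$. The indicator of a single vertex can have exactly $d+2$ nonzero coefficients. For measures within a constant factor of uniform, we prove that the fraction is at least $\exp(-O(\sqrt{d\log k\log\log k}))$. Our main result is that this is nearly optimal. Once $k$ exceeds a fixed power of $d$, the fraction can be as small as $\exp(-\Omega(\sqrt{d\log k}))$, even if every vertex has probability $(1\pm 1/d)2^{-d}$. As a consequence, identifying a polynomially sparse Hoeffding decomposition from noiseless samples of a known, almost uniform law takes $\exp(d^{1/2+o(1)})$ samples in the worst case. Polynomially many suffice under the uniform law.
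\end{abstract}

\section{Introduction}\label{sec:intro}

A function on the Boolean hypercube and its Fourier transform cannot both be sparse: unless the function is zero, the sizes of the two supports have product at least $2^d$ \citep{matolcsi,donoho,odonnell}. This inequality explains why a sparse spectrum can be recovered from few observations. Two different sparse expansions disagree on a large set, so a small random sample tells them apart.

\citet{ferrere} recently extended Boolean Fourier analysis to dependent inputs. They divide each parity function by the marginal density of its own variables, and show that the resulting basis yields the \emph{Hoeffding Functional Decomposition} (HFD) under every measure of full support. When only part of the hypercube is observed, they select an expansion with a penalty that favors sparsity. It is therefore natural to ask whether their transform obeys an uncertainty principle.

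In this paper we show that it does, in a much weaker form than the classical one. One might hope that the classical bound survives, up to a constant or a polynomial loss, when the density is very close to $1$. We prove that this is false, and we determine the actual loss almost exactly.

\paragraph{Contributions.}
Let $f\neq0$ have at most $k$ nonzero generalized Fourier coefficients, and let $\mu$ be the fraction of vertices where $f$ is nonzero.
\begin{itemize}
\item \textbf{A sharp principle for all measures.} Under full support we always have $\mu\ge 2^{1-k}$, and equality occurs for every even $k\le d$. The least possible number of coefficients of a point mass is $d+2$.
\item \textbf{A square-root law for bounded densities.} For a density bounded above and below, $\log(1/\mu)=O(\sqrt{d\log k\log\log k})$. We construct almost uniform measures with $\log(1/\mu)=\Omega(\sqrt{d\log k})$. In this construction both the function and its transform vanish exactly off the stated sets.
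\item \textbf{Consequences for sparse recovery.} Under a bounded density, the worst-case number of samples needed to identify a polynomially sparse HFD is $\exp(d^{1/2+o(1)})$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Smallest possible $\mu$ when $k=d^{A}$, for a large constant $A$ and $d\to\infty$.}
\begin{tabular}{lll}
\toprule
Class of measures & Smallest $\mu$ & Source\\
\midrule
Product measures & $\Theta(d^{-A})$ & classical (Proposition~\ref{prop:product})\\
Density in $[1-1/d,\,1+1/d]$, or in $[1/2,\,2]$ & $\exp(-d^{1/2+o(1)})$ & Theorems~\ref{thm:bounded} and~\ref{thm:main}\\
Full support & $2^{-d}$ & Theorem~\ref{thm:full}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline of the paper.}
We review earlier work in Section~\ref{sec:related} and fix the setting in Section~\ref{sec:background}. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:example} works out a small example, and Section~\ref{sec:discussion} lists what remains open. All proofs are in the Appendix.

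\section{Related Work}\label{sec:related}

The HFD goes back to \citet{hoeffding}. It was extended to dependent inputs by \citet{stone}, \citet{hooker} and \citet{chastaing}. The basis studied here is due to \citet{ferrere}, who also observe that it is triangular with respect to the parity functions. We use that observation in Lemma~\ref{lem:chains}. The basis has since been extended to categorical inputs \citep{categorical} and to continuous inputs, where it is a Riesz basis in each fixed dimension if the density is bounded above and below \citep{continuous}. To our knowledge, no relation between the support of a function and the support of its transform has been established for these bases.

The support uncertainty principle on finite abelian groups is due to \citet{matolcsi} and \citet{donoho}, and was refined by \citet{meshulam}. It extends to pairs of orthonormal bases \citep{elad}. \citet{wigderson} derive many such principles by comparing $\ell_1$ and $\ell_\infty$ norms, which requires control of the inverse transform. Recent results on the hypercube concern total influence \citep{coladangelo} and the concentration of low-degree polynomials under the uniform measure \citep{weinberger}. On the sampling side, $O(kd\log^2k)$ uniform samples suffice to recover every function with $k$ nonzero Walsh coefficients \citep{haviv}.

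Our proofs borrow three ideas. Lemma~\ref{lem:chains} is a norm comparison of the kind just mentioned. Removing large sets by a small hitting set, and balancing the two costs to obtain a square root, is familiar from size--width tradeoffs in proof complexity \citep{bensasson}. Our construction uses linear intersecting codes \citep{cohen}.

\section{Background}\label{sec:background}

\paragraph{Notations.}
We identify $\{0,1\}^d$ with $\{-1,1\}^d$, so that the parity functions are $\chi_S(x)=\prod_{i\in S}x_i$ for $S\subseteq[d]$. The symbol $\E$ denotes the \emph{uniform} average. For a function $w$, we write $\Mar_Sw$ for the uniform average of $w$ over the coordinates outside $S$. Logarithms are in base $2$.

\paragraph{Scaled Parity Functions.}
Let $\PP$ be a probability measure of full support with mass function $p$. Let $h=2^dp$ be its density, and put
\[
h_S\coloneqq\Mar_Sh,\qquad \kappa\coloneqq\max h/\min h .
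\]
\begin{keybox}
\begin{theorem}[\citealp{ferrere}]\label{thm:basis}
The functions $\psi_S\coloneqq\chi_S/h_S$, $S\subseteq[d]$, form a basis of the real functions on the hypercube. The expansion $f=\sum_S\widehat f(S)\psi_S$ is the HFD of $f$ under $\PP$.
\end{theorem}
\end{keybox}
For $S\neq\emptyset$ the $\PP$-mean of $\psi_S$ is $\E\chi_S=0$. Hence $\widehat f(\emptyset)$ is the $\PP$-mean of $f$.

\begin{definition}
The \emph{spectrum} of $f$ is $\{S:\widehat f(S)\ne0\}$. We call $f$ \emph{$k$-sparse} if its spectrum has at most $k$ members. We write $\mu(f)\coloneqq2^{-d}|\{x:f(x)\neq0\}|$.
\end{definition}

\paragraph{The Independent Case.}
The usual inductive proof of the uncertainty principle works for every product measure. We recall it in the Appendix.
\begin{proposition}\label{prop:product}
If $\PP$ is a product measure, every nonzero $k$-sparse $f$ satisfies $\mu(f)\ge1/k$.
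\end{proposition}
Under the uniform measure, indicators of subcubes give equality.

\paragraph{Problem Formulation.}
\textbf{How small can $\mu(f)$ be for a nonzero $k$-sparse function when the inputs are dependent?} We study this question first for all measures of full support, and then for measures with bounded $\kappa$.

\section{Generalized Uncertainty Principles}\label{sec:results}

\subsection{Full Support Setting}

Whatever the measure, $\psi_S$ depends only on $x_S$ and has the sign of $\chi_S$. These two facts give a short lower bound, and it turns out that nothing better is true.

\begin{keybox}
\begin{theorem}[Uncertainty Principle under Full Support]\label{thm:full}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] Under every measure of full support, every nonzero $k$-sparse $f$ satisfies $\mu(f)\ge2^{1-k}$.
\item[(ii)] For every even $k$ with $2\le k\le d$, equality holds for some measure of full support and some $f$.
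\item[(iii)] The minimum, over measures of full support, of the size of the spectrum of the indicator of a vertex is $d+2$.
\end{enumerate}
\end{theorem}
\end{keybox}

\begin{remark}\label{rem:spark}
The same computation applies without full support. Give each vertex with $j$ negative coordinates a mass proportional to $\binom{d-2}{j-1}$. This measure misses only two vertices, and $\sum_i\psi_{[d]\setminus\{i\}}=0$ on its support. So $d$ scaled parities are already linearly dependent there. By Proposition~\ref{prop:product}, a linear relation between ordinary parities on the same set needs at least $2^{d-1}$ of them.
\end{remark}

\subsection{Bounded Density Setting}

The extremal measures of Theorem~\ref{thm:full} have exponentially large $\kappa$. Bounding $\kappa$ improves the principle.

\begin{theorem}[Uncertainty Principle under Bounded Density]\label{thm:bounded}
Let $f\ne0$ be $k$-sparse and let $\ell=\max\{2,\lceil\log k\rceil\}$. Then
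\[
\log\frac1{\mu(f)}\le\log\kappa+\min\Big\{4\sqrt{d\,\ell\log(4\ell)},\ \ 2\sqrt k+2\log k\Big\}.
\]
\end{theorem}

This is far weaker than the bound $\log(1/\mu)\le\log k$, which holds when $\kappa=1$. Our main theorem shows that the loss is real, even when $\kappa$ tends to $1$.

\begin{keybox}
\begin{theorem}[Almost Uniform Measures]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $0<\eta\le1/2$ and $(d/\eta)^C\le k\le2^d$. Then there are a measure with $|h-1|\le\eta$ everywhere and a nonzero $k$-sparse function $f$ such that
\[
\log\frac1{\mu(f)}\ge c\sqrt{d\log k}.
\]
\end{theorem}
\end{keybox}

Throughout this range of $k$, the two theorems agree up to a factor $O(\sqrt{\log\log k})$. Up to that factor, the worst value of $\log(1/\mu)$ is the geometric mean of its value $\log k$ for product measures and its value $d$ for arbitrary measures. If we fix $\eta$ and take $d=\lfloor\eta k^{1/C}\rfloor$, we obtain $\mu(f)\le\exp(-k^{\Omega(1)})$. Thus no bound of the form $\mu(f)\ge1/\mathrm{poly}(k,\kappa)$ can hold.

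\paragraph{Idea of the Construction.}
Let $\Delta_1,\dots,\Delta_B$ be indicators of subgroups of index $N=k^{\Theta(1)}$, each scaled to have mean $1$, on $B$ disjoint blocks of coordinates. Their product is supported on a fraction $N^{-B}$ of the hypercube, and
\begin{equation}\label{eq:idea}
\prod_{i\le B}\Delta_i=1+\sum_{i\le B}(\Delta_i-1)\prod_{j<i}\Delta_j .
\end{equation}
Each $\Delta_i-1$ is a sum of only $N-1$ parities. The factors $\prod_{j<i}\Delta_j$ are expensive, so we store them in the measure. This takes four steps.
\begin{enumerate}
\item A \emph{stage} is a fixed combination of scaled parities that turns a tiny change of the density into a multiple of one parity, up to a small error.
\item A \emph{cascade} is a sequence of stages, each of which cancels the error of the previous one. The error decays geometrically, while the numbers of terms only add.
\item One cascade per block gives a version of \eqref{eq:idea}, with an error much smaller than $N^{-B}$.
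\item We remove that error by changing the density without changing any marginal used by the cascades. The price is one more exceptional set, of relative size $N^{-B}$.
\end{enumerate}
Each block uses $O(B\log N)$ coordinates. Hence $d=O(B^2\log N)$, whereas $\log(1/\mu)$ is of order $B\log N$.

\subsection{Empirical Perspective}

Suppose that $\PP$ is known and that we observe a $k$-sparse function, without noise, at $n$ independent points drawn from $\PP$.

\begin{corollary}\label{cor:samples}
\begin{enumerate}
\item[(i)] Let $\mu_*$ be the lower bound on $\mu$ given by Theorem~\ref{thm:bounded} for $2k$-sparse functions. If $n\ge32\kappa kd/\mu_*$, then with probability at least $1-e^{-2kd}$ no two distinct $k$-sparse functions agree on the sample.
\item[(ii)] For the measure and the function $f$ of Theorem~\ref{thm:main}, if $n\le\frac14\,2^{c\sqrt{d\log k}}$, then with probability at least $1/2$ all multiples of $f$ agree on the sample.
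\end{enumerate}
\end{corollary}

For $k=d^A$ with $A$ a large constant, and for bounded $\kappa$, both thresholds are $\exp(d^{1/2+o(1)})$. The obstruction in (ii) applies to every estimator, whatever its penalty or running time.

\section{An Exact Example}\label{sec:example}

The classical inequality already fails for $d=4$. Give a vertex with $0,1,2,3,4$ negative coordinates the mass $\frac1{80},\frac3{80},\frac9{80},\frac3{80},\frac1{80}$ respectively. For $|S|=3$ we obtain the following values.
\begin{center}
\begin{tabular}{lrrrr}
\toprule
Negative coordinates in $S$ & 0 & 1 & 2 & 3\\
\midrule
$h_S$ & $2/5$ & $6/5$ & $6/5$ & $2/5$\\
$\psi_S$ & $5/2$ & $-5/6$ & $5/6$ & $-5/2$\\
\bottomrule
\end{tabular}
\end{center}
The function $f=\sum_{|S|=3}\psi_S$ takes the values $10,0,0,0,-10$ on the five levels. It has two nonzero values and four nonzero coefficients, and $2\cdot4<2^4$. This is the case $k=4$ of Theorem~\ref{thm:full}(ii).

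\section{Discussion}\label{sec:discussion}

\paragraph{Conclusion.}
Sparsity constrains a function far less in the scaled parity basis than in the Walsh basis. Under an arbitrary measure, a point mass can have a spectrum of linear size. Under a measure that is pointwise almost uniform, a polynomially sparse function can be supported on a stretched-exponentially small fraction of the vertices. Recovery guarantees for sparse Hoeffding decompositions of unrestricted order therefore need assumptions beyond upper and lower bounds on the density.

\paragraph{Limitations \& Future Work.}
We have not closed the factor $\sqrt{\log\log k}$ between Theorems~\ref{thm:bounded} and~\ref{thm:main}. For bounds that do not involve $d$, we only know that the optimal exponent of $k$ in $\log(1/\mu)$ lies in $(0,1/2]$. For odd $k\le d$, we show that Theorem~\ref{thm:full}(i) is sharp only up to a factor $2$. The constants in Theorem~\ref{thm:main} are very large, and its measures involve interactions of high order. It would be useful to know which graphical models keep a polynomial uncertainty principle.

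\appendix
\section{Proofs}

Adding independent uniform coordinates on which $f$ does not depend changes neither $\mu(f)$, nor the spectrum, nor the range of $h$. It is therefore enough to build each example in some dimension at most $d$.

\subsection{Lower Bounds on the Support}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
We use induction on $d$, the case $d=0$ being trivial. Here $\psi_S=\prod_{i\in S}\psi_{\{i\}}$, so $f=g+\psi_{\{d\}}g'$, where $g$ and $g'$ do not depend on $x_d$ and have at most $k$ coefficients in total. The function $\psi_{\{d\}}$ takes two distinct nonzero values. If one of $g,g'$ is zero, then $f$ has the same $\mu$ as the other. Otherwise one of them is $k/2$-sparse, and $\mu(f)\ge\frac12\max\{\mu(g),\mu(g')\}\ge1/k$.
\end{proof}

For $I\subseteq[d]$, let $D_If\coloneqq\Mar_{[d]\setminus I}(\chi_If)$.

\begin{lemma}\label{lem:diff}
We have $\mu(f)\ge2^{-|I|}\mu(D_If)$ and
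\[
D_If=\sum_{S\supseteq I}a_S\,\chi_{S\setminus I}\,w_S .
\]
Here $a_S$ is a positive multiple of $\widehat f(S)$, and $w_S$ is a function of $x_{S\setminus I}$ with $\E w_S=1$ and $0<w_S\le\kappa$.
\end{lemma}
\begin{proof}
If $D_If(x)\ne0$, then $f$ is nonzero at one of the $2^{|I|}$ points that agree with $x$ outside $I$. This gives the inequality. If $I\not\subseteq S$, then $\psi_S$ does not depend on some coordinate of $I$, so $D_I\psi_S=0$. If $I\subseteq S$, then $D_I\psi_S=\chi_{S\setminus I}\Mar_{S\setminus I}(1/h_S)$. The last factor lies between $1/\max h$ and $1/\min h$, and we divide it by its mean to obtain $w_S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}(i)]
Let $S^*$ be a member of the spectrum of largest size. Form $I$ by choosing one element of $S^*\setminus S$ for each other member $S$. Then $|I|\le k-1$, and $S^*$ is the only member containing $I$. By Lemma~\ref{lem:diff}, $D_If$ vanishes nowhere, so $\mu(f)\ge2^{1-k}$.
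\end{proof}

For a family $\mathcal F$ of sets, let $\mathrm{ch}(\mathcal F)$ be the number of its nonempty chains under inclusion.

\begin{lemma}\label{lem:chains}
Let $\mathcal F_I$ be the family of members of the spectrum that contain $I$. If $\mathcal F_I$ is nonempty, then $1/\mu(f)\le2^{|I|}\kappa\,\mathrm{ch}(\mathcal F_I)$.
\end{lemma}
\begin{proof}
Let $g=D_If$. For $R\in\mathcal F_I$, Lemma~\ref{lem:diff} gives
\[
\E[g\chi_{R\setminus I}]=a_R+\sum_{S\in\mathcal F_I,\ S\supsetneq R}a_S\,\E[\chi_{S\setminus R}w_S].
\]
Since $|\E[\chi_{S\setminus R}w_S]|\le1$, we get $|a_R|\le\E|g|+\sum_{S\supsetneq R}|a_S|$. By downward induction, $|a_R|$ is at most $\E|g|$ times the number of chains of $\mathcal F_I$ with least member $R$. In particular $g\neq0$. Moreover,
\[
\max|g|\le\kappa\sum_R|a_R|\le\kappa\,\mathrm{ch}(\mathcal F_I)\,\E|g|\le\kappa\,\mathrm{ch}(\mathcal F_I)\,\mu(g)\max|g| .
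\]
We divide by $\max|g|$ and use $\mu(g)\le2^{|I|}\mu(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
\emph{First bound.} Put $\beta=\ell\log(4\ell)$. Since $\mu(f)\ge2^{-d}$, we may assume that $\beta<d$, and also that $f$ is not constant. Let $j=\lceil\sqrt{d/\beta}\rceil$, and let $S^*$ be a member of the spectrum of largest size.

Draw $\lceil d/j\rceil$ independent uniform elements of $S^*$. A set $S$ with $|S^*\setminus S|\ge j\ell$ contains all of them with probability at most $(1-j\ell/d)^{d/j}\le e^{-\ell}<1/k$. Hence there is $I\subseteq S^*$ with $|I|\le\lceil d/j\rceil$ such that every $S\in\mathcal F_I$ satisfies $|S^*|-j\ell<|S|\le|S^*|$. Note that $S^*\in\mathcal F_I$.

Split this range of sizes into $j$ windows of $\ell$ consecutive integers. Consider the part of a chain that lies in one window. If it is nonempty, there are at most $k^2$ choices for its smallest and largest members. These differ by at most $\ell-1$ elements, and the part is determined once we know the position at which each of those elements first appears. So there are at most $1+k^2\ell^{\ell-1}\le(4\ell)^\ell$ possible parts, and $\log\mathrm{ch}(\mathcal F_I)\le j\beta$. Lemma~\ref{lem:chains} gives
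\[
\log\frac1{\mu(f)}\le\log\kappa+\lceil d/j\rceil+j\beta\le\log\kappa+4\sqrt{d\beta}.
\]

\emph{Second bound.} Start from $I=\emptyset$. As long as some coordinate lies in a member of $\mathcal F_I$ and is missing from at least $\sqrt k$ members, add it to $I$. The family stays nonempty, and the process stops with $|I|\le\sqrt k$. Consider a chain of the final family whose two largest members are $S_1\supsetneq S_2$. Its remaining members all miss a fixed element of $S_1\setminus S_2$, and fewer than $\sqrt k$ members do so. Hence $\mathrm{ch}(\mathcal F_I)\le k^22^{\sqrt k}$, and Lemma~\ref{lem:chains} applies again.
\end{proof}

\subsection{Extremal Measures under Full Support}

We work in dimension $n\ge2$. The \emph{level} of a vertex is its number of negative coordinates. Consider measures that give the same mass $p_j$ to all vertices of level $j$, and put $r_j=p_j/(p_{j-1}+p_j)$. Every $r\in(0,1)^n$ comes from exactly one such measure, which has full support and depends continuously on $r$. Define $e_1,\dots,e_n$ by
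\begin{equation}\label{eq:r}
r_j=\frac{n-j}{n-1}+\frac{(-1)^je_j}{\binom{n-1}{j-1}},
\end{equation}
and set $e_0=e_{n+1}=0$.

\begin{lemma}\label{lem:level}
At every vertex of level $j$,
\[
\frac h2\sum_{i=1}^n\psi_{[n]\setminus\{i\}}=\frac n{\binom nj}\,(e_{j+1}-e_j).
\]
\end{lemma}
\begin{proof}
The ratio $h/(2h_{[n]\setminus\{i\}})$ is the conditional probability of $x_i$ given the other coordinates. It equals $1-r_{j+1}$ if $x_i=1$, and $r_j$ if $x_i=-1$. Since $\chi_{[n]\setminus\{i\}}=(-1)^jx_i$, the left side equals
\[
(-1)^j\big[(n-j)(1-r_{j+1})-jr_j\big].
\]
We substitute \eqref{eq:r}. The terms without $e$ cancel. For the others we use $(n-j)/\binom{n-1}j=n/\binom nj$ when $j<n$, and $j/\binom{n-1}{j-1}=n/\binom nj$ when $j>0$.
\end{proof}

The identity in Remark~\ref{rem:spark} is the same computation with all $e_j=0$, at the levels $1\le j\le n-1$.

\begin{proof}[Proof of Theorem~\ref{thm:full}(ii)]
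Take $n=k$ and $e_1=\dots=e_n=1/n$. As $n$ is even, $r_1=1-1/n$ and $r_n=1/n$. For $1<j<n$, the number $r_j$ is within $1/n$ of a point of $[\frac1{n-1},1-\frac1{n-1}]$. Thus $r\in(0,1)^n$. By Lemma~\ref{lem:level}, the $k$-sparse function $\sum_i\psi_{[n]\setminus\{i\}}$ is nonzero exactly at levels $0$ and $n$. These are two vertices out of $2^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}(iii)]
By symmetry, we may take $f$ to be the indicator of $(1,\dots,1)$. Its $\PP$-mean is positive and $D_{[d]}f\neq0$, so the spectrum contains $\emptyset$ and $[d]$. If it did not contain $[d]\setminus\{i\}$, then $D_{[d]\setminus\{i\}}f$ would vanish nowhere by Lemma~\ref{lem:diff}. But this function vanishes when $x_i=-1$. Hence the spectrum has at least $d+2$ members.

For the converse, let $n=d$ and $\varepsilon=1/(12n)$. Let $\Pi_j(r)$ be the probability that the level is at least $j$, and define a continuous map $F$ by
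\[
F_j(r)=\frac{n-j}{n-1}+\varepsilon+\frac{2\varepsilon(-1)^j\,\Pi_j(r)}{\binom{n-1}{j-1}}.
\]
Consider the box in $(0,1)^n$ given by
\[
r_1\in[1-\varepsilon,1-\varepsilon/2],\qquad r_n\in[\varepsilon/2,3\varepsilon],\qquad \Big|r_j-\frac{n-j}{n-1}\Big|\le3\varepsilon\quad(1<j<n).
\]
On this box, $\Pi_1=1-p_0\ge r_1\ge3/4$ and $\Pi_n=p_n\le r_n\le1/4$. So $F$ maps the box into itself, and it has a fixed point by Brouwer's theorem.

At the fixed point, $e_j=\varepsilon\big[(-1)^j\binom{n-1}{j-1}+2\Pi_j\big]$ for $1\le j\le n+1$. Therefore
\[
e_{j+1}-e_j=-\varepsilon\binom nj\big[(-1)^j+2p_j\big]\qquad(1\le j\le n).
\]
By Lemma~\ref{lem:level}, the function
\[
\sum_{i=1}^n\psi_{[n]\setminus\{i\}}+2n\varepsilon\,\psi_{[n]}+2^{2-n}n\varepsilon\,\psi_\emptyset
\]
vanishes at all levels $j\ge1$. It is not zero by Theorem~\ref{thm:basis}, so it is a nonzero multiple of $f$.
\end{proof}

\subsection{Almost Uniform Measures}

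Fix an integer $b\ge8$ and set
\[
N=2^b,\qquad\theta=N^{-10},\qquad m=560\,b .
\]
Since $(19/20)^{14}<1/2$ and $560\log(6/5)<148$, we have
\begin{equation}\label{eq:constants}
(19/20)^m\le\theta^4,\qquad(6/5)^m\le N^{148}.
\end{equation}
A \emph{combination} is a real vector $\mathbf c=(c_A)$ indexed by sets of coordinates. Its \emph{terms} are the sets $A$ with $c_A\neq0$. For a real or complex function $w$ with nonvanishing marginals, we write
\[
\mathbf c[w]\coloneqq\sum_Ac_A\,\frac{\chi_A}{\Mar_Aw}.
\]
If $w$ is a density, then $\mathbf c[w]$ is the function whose generalized Fourier coefficients are $\mathbf c$. We will keep the coefficients fixed and vary the density.

\paragraph{Cells.}
We first recall the random construction of an intersecting code. Below, subsets of $[5b]$ are added by symmetric difference.

\begin{lemma}\label{lem:code}
There is a linear map $J\mapsto T_J$ from $\mathbb F_2^b$ to the subsets of $[5b]$ such that $T_J\cap T_{J'}\neq\emptyset$ for all nonzero $J,J'$. For such a map, $b\le|T_J|<5b$ when $J\ne0$, and $T_J\not\subseteq T_{J'}$ when $J,J'$ are distinct and nonzero.
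\end{lemma}
\begin{proof}
For a uniformly random linear map, a given pair of nonzero vectors fails with probability at most $(3/4)^{5b}$. As $4^b(3/4)^{5b}<1$, a suitable map exists. If $T_J\subseteq T_{J'}$, then $T_J$ is disjoint from $T_{J+J'}$, which is impossible for distinct nonzero $J,J'$. In particular no $T_J$ equals $[5b]$. Finally, for $J\ne0$ the linear map $J'\mapsto T_{J'}\cap T_J$ is injective, so $|T_J|\ge b$.
\end{proof}

We group all coordinates into \emph{cells}, each of which is a copy of $[5b]$. If $X$ is a nonempty union of cells, let $T_J(X)$ be the union of the copies of $T_J$ in $X$, and put
\[
R_J(X)\coloneqq X\setminus T_J(X),\qquad\Delta_X\coloneqq\sum_{J\in\mathbb F_2^b}\chi_{T_J(X)} .
\]
The parities in this sum form a group of order $N$. So $\Delta_X$ equals $N$ on a fraction $1/N$ of the vertices, and equals $0$ elsewhere. Lemma~\ref{lem:code} also gives the following property.
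\begin{quote}
$(\ast)$ If $Z\subseteq X$ is a cell and $J,J'\neq0$, then the average of $\chi_{T_{J'}(X)}$ over the coordinates in $T_J(Z)$ is $0$. Hence the average of $\Delta_X$ over these coordinates is $1$.
\end{quote}

\paragraph{Step 1: One Stage.}
The amplification comes from the following computation.

\begin{lemma}\label{lem:sine}
Let $V$ be a set of $m$ coordinates. For $S\subseteq V$ and $r\ge0$, define
\[
\phi=\sin\Big(\frac\pi4\sum_{j\in V}x_j\Big),\qquad
\gamma_S=-4\Big(\frac25\Big)^m\mathrm{Re}\big[(-2\ii)^{|S|}\big],\qquad
G_r=\sum_{S\subseteq V}\gamma_S\chi_S(\Mar_S\phi)^r .
\]
Then $\E\phi=0$ and $\sum_S|\gamma_S|\le4N^{148}$. Moreover, $|G_2-1|\le4\theta^4$, and $|G_r|\le4\theta^4$ for all $r\notin\{1,2\}$.
\end{lemma}
\begin{proof}
The function $\phi$ is odd, and $\sum_S|\gamma_S|\le4(6/5)^m$. Averaging $e^{\pm\ii\pi x_j/4}$ over $x_j$ gives $2^{-1/2}$, so
\[
\Mar_S\phi=\frac{2^{-(m-|S|)/2}}{2\ii}\sum_{s=\pm1}s\prod_{j\in S}e^{\ii s\pi x_j/4}.
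\]
We raise this to the power $r$ and sum over $S$. With $\sigma=\frac\pi4(s_1+\dots+s_r)$, we obtain
\[
G_r=-4\Big(\frac25\Big)^m\mathrm{Re}\sum_{s\in\{\pm1\}^r}\frac{s_1\cdots s_r}{(2\ii)^r}\prod_{j\in V}\Big(2^{-r/2}-2\ii x_je^{\ii\sigma x_j}\Big).
\]
For $r=2$ and $s=(1,1)$, every factor of the product equals $5/2$, and this term contributes exactly $1$. The other factors have modulus $\sqrt5$ when $r=0$, modulus $\sqrt{17}/2$ or $3/2$ when $r=2$, and modulus at most $2+2^{-3/2}$ when $r\ge3$. All these numbers are below $19/8=\frac52\cdot\frac{19}{20}$. The weights $s_1\cdots s_r/(2\ii)^r$ have total modulus $1$, so \eqref{eq:constants} gives the claim.
\end{proof}

A \emph{stage} is a union $W$ of $562$ cells. Let $\mathbb D$ be the closed complex unit disc.

\begin{lemma}\label{lem:stage}
There are functions $g^\lambda$ on $\{\pm1\}^W$, indexed by $\lambda=(\lambda_J)_{J\neq0}\in\mathbb D^{N-1}$, and combinations $\mathbf s_J$ for $J\neq0$ that do not depend on $\lambda$, with the following properties.
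\begin{enumerate}
\item[(a)] $g^\lambda$ is holomorphic in $\lambda$ on a neighborhood of $\mathbb D^{N-1}$, is real for real $\lambda$, and satisfies $|g^\lambda-1|\le2N\theta$.
\item[(b)] $\Mar_{R_J(W)}g^\lambda=1$ for every $J\neq0$.
\item[(c)] $\mathbf s_J$ has at most $2N^{560}$ terms, and $\|\mathbf s_J\|_1\le10N^{178}$.
\item[(d)] $\big|\chi_{R_J(W)}\,\mathbf s_J[g^\lambda]-\lambda_J\big|\le20\theta$ everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U$ be the first cell of $W$. For each $J\neq0$, Lemma~\ref{lem:code} lets us choose a coordinate $a_J\in R_J(W\setminus U)$, a coordinate $a'_J\in T_J(W\setminus U)$, and a set $V_J\subseteq T_J(W\setminus U)\setminus\{a'_J\}$ of size $m$. Let $\phi_J$ be the function $\phi$ of Lemma~\ref{lem:sine} on $V_J$. Put $\tau_J=\theta\sqrt{2+\lambda_J}$, with the principal square root, and
\[
g^\lambda=1+\sum_{J\ne0}\tau_J\,\chi_{R_J(U)}\,\big(x_{a_J}+\theta x_{a'_J}\big)\,\phi_J .
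\]
Property (a) follows from $|\tau_J|\le\sqrt3\,\theta$.

Now fix $J$ and drop it from $a,a',V,\phi,\tau$. Write $R=R_J(W)$, $R'=(R\setminus\{a\})\cup\{a'\}$ and $y=\chi_{R_J(U)}$. For nonzero $J'\neq J$, the set $R_{J'}(U)$ contains a coordinate of $T_J(U)$. So the term of index $J'$ disappears when we average over $T_J(U)$. For $S\subseteq V$ this gives
\[
\Mar_{R\cup S}\,g^\lambda=1+\tau yx_a\Mar_S\phi,\qquad
\Mar_{R'\cup S}\,g^\lambda=1+\theta\tau yx_{a'}\Mar_S\phi .
\]
Taking $S=\emptyset$ proves (b).

Let $\mathbf s_J$ put the weight $\theta^{-2}\gamma_S$ on $R\cup S$ and the weight $-\theta^{-3}\gamma_S$ on $R'\cup S$, for each $S\subseteq V$, and an additional weight $-2$ on $R$. Then (c) holds. Expanding the geometric series, we find
\[
\chi_R\,\mathbf s_J[g^\lambda]=-2+\sum_{r\ge0}\Big[\theta^{-2}(-\tau yx_a)^r-\theta^{-3}x_ax_{a'}(-\theta\tau yx_{a'})^r\Big]G_r .
\]
The bracket is zero for $r=1$. For $r=2$ it equals $(2+\lambda_J)(1-\theta x_ax_{a'})$. For every $r$ its modulus is at most $2\theta^{-3}2^{-r}$. By Lemma~\ref{lem:sine}, the left side of (d) is at most $12\theta^4+3\theta(1+4\theta^4)+16\theta\le20\theta$.
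\end{proof}

\paragraph{Step 2: A Cascade.}
We now make the error exponentially small. The parameters of each stage may depend on all the coordinates of the earlier stages.

\begin{lemma}\label{lem:cascade}
Let $1\le L\le N^2$, and let $X$ be a disjoint union of $L$ stages. There are real functions $u,v$ on $\{\pm1\}^X$ with
\[
\E u=1,\qquad\E v=0,\qquad|u-1|\le N^{-6},\qquad|v|\le N^{-6},
\]
and combinations $\mathbf c_J$ for $J\neq0$, each with at most $2LN^{560}$ terms, such that the functions
\[
\xi_J(t)\coloneqq\chi_{R_J(X)}\,\mathbf c_J[u+tv]-t
\]
satisfy $|\xi_J(t)|\le N^{-8L}+N^{180}t^2$ everywhere, for all $t\in[-1/2,1/2]$.
\end{lemma}
\begin{proof}
Let $W_1,\dots,W_L$ be the stages. Write $W_{<l}$ and $W_{>l}$ for the unions of the stages before and after $W_l$, and let $\omega=40\theta\le N^{-9}$. Fix a complex number $t$ with $|t|<1$.

We define vectors $\lambda^l$, depending on $x_{W_{<l}}$, by recursion. Start with $\lambda^1_J=t$ for all $J\ne0$. Given $\lambda^l$, let $g_l$ be the function $g^{\lambda^l}$ on the stage $W_l$. For fixed $x_{W_{<l}}$, set
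\[
\delta^l_J=\chi_{R_J(W_l)}\,\mathbf s_J[g_l]-\lambda^l_J,\qquad
\lambda^{l+1}_J=-\omega^{-1}\chi_{T_J(W_l)}\,g_l\,\delta^l_J .
\]
Since $|g_l|\le2$ and $|\delta^l_J|\le20\theta$, we have $|\lambda^{l+1}_J|\le1$, so the recursion is well defined. Let $P_l=g_1\cdots g_l$ with $P_0=1$, and let $u^t=P_L$. Then
\[
|P_l-1|\le(1+2N\theta)^L-1\le N^{-6}.
\]
The function $u^t$ is holomorphic in $t$ and real for real $t$. It has mean $1$ by Lemma~\ref{lem:stage}(b).

For $A\subseteq W_l$, let $\bar A=W_{<l}\cup A\cup R_J(W_{>l})$. To compute the marginal of $u^t$ on $\bar A$, we average over $T_J(W_L)$, then over $T_J(W_{L-1})$, and so on down to $T_J(W_{l+1})$. By Lemma~\ref{lem:stage}(b), each step removes the last remaining factor. Therefore
\[
\Mar_{\bar A}\,u^t=P_{l-1}\cdot(\text{average of $g_l$ over $W_l\setminus A$}).
\]
Define $\mathbf c_J$ by adding, for each $l$ and each $A\subseteq W_l$, the weight $\omega^{l-1}(\mathbf s_J)_A$ on $\bar A$. This combination does not depend on $t$, and
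\[
\chi_{R_J(X)}\,\mathbf c_J[u^t]=\sum_{l=1}^L\omega^{l-1}\frac{\chi_{T_J(W_{<l})}}{P_{l-1}}\big(\lambda^l_J+\delta^l_J\big).
\]
By the choice of $\lambda^{l+1}_J$, its contribution cancels that of $\delta^l_J$. Only $\lambda^1_J=t$ and the contribution of $\delta^L_J$ remain. Hence
\begin{equation}\label{eq:telescope}
\big|\chi_{R_J(X)}\,\mathbf c_J[u^t]-t\big|\le\omega^{L-1}\cdot2\cdot20\theta=\omega^L\qquad(|t|<1).
\end{equation}

Take $u=u^0$ and $v=\partial_tu^t|_{t=0}$. Then $\E v=0$, and Cauchy's estimate gives $|v|\le N^{-6}$. At each vertex, $\xi_J(t)$ has the same value and the same derivative at $t=0$ as the function bounded in \eqref{eq:telescope}. So $|\xi_J(0)|\le\omega^L$ and $|\xi_J'(0)|\le\omega^L$. Furthermore, $\|\mathbf c_J\|_1\le20N^{178}$, so $\xi_J$ is holomorphic and bounded by $60N^{178}$ on $|t|<1$. Applying Cauchy's estimates to its higher Taylor coefficients gives
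\[
|\xi_J(t)|\le2\omega^L+120N^{178}|t|^2\qquad(|t|\le1/2),
\]
which implies the claim.
\end{proof}

\begin{proposition}\label{prop:construction}
Let $B$ be an integer with $180\le B\le N$. In some dimension $d\le6000\,bB^2$, there are a density $h$ with $|h-1|\le1/N$ and a nonzero $N^{564}$-sparse function $f$ with $\mu(f)\le2(2/N)^B$.
\end{proposition}

\begin{proof}
Set
\[
M=N^B,\qquad\varepsilon=M^{-8},\qquad L=2B,
\]
and take $u,v,\mathbf c_J$ from Lemma~\ref{lem:cascade}. Since $B\ge180$, that lemma gives
\begin{equation}\label{eq:xi}
|\xi_J(t)|\le\varepsilon^2+Mt^2\qquad(|t|\le1/2).
\end{equation}
We split $[d]$ into \emph{blocks} $Y_1,\dots,Y_B$. The block $Y_i$ consists of a cascade $X_i$ and of $B+2$ further cells $Z_i,Z'_i,Z_{i,1},\dots,Z_{i,B}$. Thus $d=5bB(1125B+2)\le6000\,bB^2$. Let $u_i,v_i$ be the copies of $u,v$ on $X_i$. For $J\neq0$, let $\Av_{i,J}$ denote the average over the coordinates in $T_J(Y_i\setminus X_i)$.

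\medskip\noindent\textbf{Step 3: An Approximate Solution.}
Define
\[
q_i=1+(u_i-1)\Delta_{Z_i},\qquad\zeta_i=q_i(\Delta_{Y_i}-1),\qquad\Lambda_i=\prod_{j<i}(1+\zeta_j),\qquad Q=\prod_{i\le B}q_i,
\]
and
\[
h^0=Q\Big(1+\varepsilon\sum_{i\le B}\Lambda_i\frac{v_i}{q_i}\Big).
\]
The functions $q_i$ and $\zeta_i$ depend only on the block $Y_i$. Since $\E q_i=1$ and $\E v_i=0$, we have $\E h^0=1$.

We record some bounds. We have $|q_i-1|\le N^{-5}$, and so $|Q-1|\le2N^{-4}$. Also $|1+\zeta_j|\le N(1+N^{-5})$, so any product of distinct factors $1+\zeta_j$ has modulus at most $2M$. It follows that $|h^0/Q-1|\le\varepsilon M$.

Property $(\ast)$ for the cell $Z_i$ gives $\Av_{i,J}q_i=u_i$. Since $q_i$ does not depend on $Z'_i$, property $(\ast)$ for $Z'_i$ gives $\Av_{i,J}(q_i\zeta_i)=0$. As a function of the block $Y_i$, the density $h^0$ is a linear combination of $q_i$, $v_i$ and $q_i\zeta_i$. We deduce that
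\begin{equation}\label{eq:marginal}
\Av_{i,J}h^0=\alpha_i\,\frac Q{q_i}\,(u_i+t_iv_i),
\end{equation}
where
\[
\alpha_i=1+\varepsilon\sum_{l\neq i}\frac{v_l}{q_l}\prod_{j<l,\ j\ne i}(1+\zeta_j),\qquad t_i=\frac{\varepsilon\Lambda_i}{\alpha_i}.
\]
None of $\alpha_i$, $t_i$ and $Q/q_i$ depends on the block $Y_i$. Moreover, $|\alpha_i-1|\le\varepsilon M$ and $|t_i|\le4\varepsilon M$.

Let $\mathbf c_{i,J}$ be the combination obtained from the copy of $\mathbf c_J$ on $X_i$ by replacing each term $A$ with
\[
A\cup R_J(Y_i\setminus X_i)\cup([d]\setminus Y_i).
\]
All these sets avoid $T_J(Y_i\setminus X_i)$. So $\mathbf c_{i,J}[w]$ depends on $w$ only through $\Av_{i,J}w$. By \eqref{eq:marginal} and the definition of $\xi_J$,
\[
Q\,\chi_{[d]}\,\mathbf c_{i,J}[h^0]=\frac{q_i}{\alpha_i}\,\chi_{T_J(Y_i)}\big(t_i+\xi_J(t_i)\big),
\]
where $\xi_J(t_i)$ is evaluated at $x_{X_i}$. We sum over $i$ and over $J\neq0$, using
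\[
q_i\sum_{J\ne0}\chi_{T_J(Y_i)}=\zeta_i,\qquad\sum_{i\le B}\zeta_i\Lambda_i=\Lambda_{B+1}-1.
\]
This gives
\begin{equation}\label{eq:approx}
Q\,\chi_{[d]}\,\varepsilon^{-1}\sum_{i,J}\mathbf c_{i,J}[h^0]=\Lambda_{B+1}-1+\varrho,
\end{equation}
with
\[
\varrho=\sum_i\zeta_i\Lambda_i(\alpha_i^{-2}-1)+\varepsilon^{-1}\sum_{i,J}\frac{q_i}{\alpha_i}\,\chi_{T_J(Y_i)}\,\xi_J(t_i).
\]
By \eqref{eq:xi}, $|\xi_J(t_i)|\le17\varepsilon^2M^3$. We also have $|\zeta_i|\le2N$, $|\alpha_i^{-2}-1|\le3\varepsilon M$ and $|q_i/\alpha_i|\le2$. Therefore
\[
|\varrho|\le12BN\varepsilon M^2+34BN\varepsilon M^3\le M^{-4}.
\]

\medskip\noindent\textbf{Step 4: An Exact Solution.}
Define
\[
h^1=\frac Q{1-\varrho},\qquad
\nu=\prod_{r=1}^B\Delta_{Z_{1,r}\cup\dots\cup Z_{B,r}},\qquad
h=h^0+(1-\nu)(h^1-h^0).
\]
The function $\nu$ equals $M$ on a fraction $1/M$ of the vertices, and equals $0$ elsewhere. Since $|h^1-h^0|\le6M^{-4}$, we have
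\[
|h-1|\le2N^{-4}+2\varepsilon M+6M^{-3}\le1/N .
\]

We claim that $\Av_{i,J}h=\Av_{i,J}h^0$ for all $i$ and all $J\ne0$. The formulas for $h^0$ and $\varrho$ show that $h^1-h^0$ depends on the cells $Z'_i,Z_{i,1},\dots,Z_{i,B}$ only through the parities $\chi_{T_{J'}(Y_i)}$. These parities form a group, so every function of them is a linear combination of them. Hence
\[
h^1-h^0=\sum_{J'\in\mathbb F_2^b}F_{J'}\,\chi_{T_{J'}(Y_i)},
\]
where no $F_{J'}$ depends on these $B+1$ cells. We multiply by $1-\nu$ and treat each term separately.
\begin{itemize}
\item If $J'\neq0$, the average over $T_J(Z'_i)$ is zero by $(\ast)$, because $\nu$ does not depend on $Z'_i$.
\item If $J'=0$, the term is $(1-\nu)F_0$. By $(\ast)$, averaging over the sets $T_J(Z_{i,1}),\dots,T_J(Z_{i,B})$ turns each factor of $\nu$ into $1$. So the average is again zero.
\end{itemize}
This proves the claim. In particular $\E h=1$, so $h$ is a density, and $\mathbf c_{i,J}[h]=\mathbf c_{i,J}[h^0]$.

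Under the density $h$, let
\[
f=\psi_{[d]}+\varepsilon^{-1}\sum_{i,J}\mathbf c_{i,J}[h].
\]
No $\mathbf c_{i,J}$ has $[d]$ as a term, so $\widehat f([d])=1$ and $f\neq0$. The spectrum of $f$ has at most $1+BN\cdot4BN^{560}\le N^{564}$ members. By \eqref{eq:approx},
\[
Q\,\chi_{[d]}\,f=\frac Qh+\Lambda_{B+1}-1+\varrho .
\]
At a vertex where $\nu=0$ we have $h=h^1$, so the right side is exactly $\Lambda_{B+1}=\prod_j(1+\zeta_j)$. This product is zero as soon as $\Delta_{Z_j}=\Delta_{Y_j}=0$ for one index $j$, because then $q_j=1$ and $\zeta_j=-1$. Under the uniform measure, this condition fails for a given block with probability at most $2/N$, independently over the blocks. We conclude that
\[
\mu(f)\le N^{-B}+(2/N)^B\le2(2/N)^B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C=9\cdot564$, and put
\[
b=\Big\lfloor\frac{\log k}{564}\Big\rfloor,\qquad B=\Big\lfloor\sqrt{\frac d{6000\,b}}\Big\rfloor .
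\]
Since $k\ge(d/\eta)^C$ and $d/\eta\ge2$, we have $b\ge8$ and $N=2^b\ge d/\eta$. Hence $1/N\le\eta$, $B\le N$ and $N^{564}\le k$.

If $B\ge180$, Proposition~\ref{prop:construction} gives a suitable measure and a $k$-sparse function with
\[
\log\frac1{\mu(f)}\ge B(b-1)-1\ge\frac{Bb}2=\Omega\big(\sqrt{d\log k}\big).
\]
If $B<180$, then $d=O(\log k)$. In this case we take the uniform measure and the indicator of a subcube of codimension $\lfloor\log k\rfloor$. This function is $k$-sparse, and $\log(1/\mu(f))=\lfloor\log k\rfloor=\Omega(\sqrt{d\log k})$.
\end{proof}

\subsection{Sampling}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
(i) Let $\delta=\mu_*/\kappa$. Since $h\ge1/\kappa$, every nonzero $2k$-sparse function is nonzero with $\PP$-probability at least $\delta$. Fix a list of $2k$ sets. In the span of the corresponding functions $\psi_S$, consider the subspace of functions that vanish at the points drawn so far. As long as this subspace is nonzero, each new point lowers its dimension with conditional probability at least $\delta$. By Chernoff's bound, it is still nonzero after $n$ points with probability at most
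\[
\Pr\big[\mathrm{Bin}(n,\delta)<2k\big]\le e^{-n\delta/8}\le e^{-4kd}.
\]
There are $2^{2kd}$ lists, and the difference of two $k$-sparse functions is $2k$-sparse. A union bound gives the result.

(ii) Since $h\le2$, the probability that some sample point lies in the support of $f$ is at most $2n\mu(f)\le1/2$.
\end{proof}

\end{document}
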